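# Sharp local convergence rates of a parallel Newton-type method for nonlinear model predictive control

Claude

*Autonomous unpublished manuscript*

## Abstract

The parallel Newton-type method of Deng and Ohtsuka factorizes all $N$ stages of an optimal control problem simultaneously and is known to converge locally superlinearly. This paper determines its rate. For equality-constrained problems with Lipschitz Hessians and nonsingular tail Jacobians, the R-order is at least the root $\nu_N>1$ of $t^N=t^{N-1}+1$, and a scalar example attains this order. When the assumptions hold uniformly in $N$, the radius of convergence can be chosen independently of $N$, and the error after $k$ iterations is at most $\exp(-ck^2)$ for a constant $c>0$ independent of $N$. The worst-case number of iterations needed to reach a small tolerance $\epsilon$ is then of exact order $\min\{\sqrt{\ln(1/\epsilon)},\,(N/\ln N)\ln\ln(1/\epsilon)\}$. Under a scaled form of the assumptions, the analysis extends to mesh refinement, where convergence is uniformly linear but in general not uniformly superlinear.

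**Keywords:** Nonlinear model predictive control; Newton-type method; Parallel algorithm; Order of convergence

## 1. Introduction

A controller based on nonlinear model predictive control (NMPC) must solve an optimal control problem within each sampling period. Newton's method suits this task because it converges quadratically and its step can be computed by a Riccati recursion (Rao, Wright, & Rawlings, 1998). However, the recursion consists of $N$ successive matrix factorizations, where $N$ is the number of prediction steps.

Several ways of parallelizing this computation have been studied. Tree reductions and associative scans (Iacob, Abdulsamad, & Särkkä, 2024; Nielsen & Axehill, 2015) compute the exact Newton step with about $\log N$ successive rounds of factorizations. Overlapping temporal decomposition solves short subproblems independently. For a sufficiently large fixed overlap, its local rate is linear and uniform in the horizon (Na, Anitescu, & Kolar, 2024; Na, Shin, Anitescu, & Zavala, 2022). A recent version with adaptive overlap also has a local linear guarantee (Bhan, Mahoney, & Na, 2026).

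A third approach reuses cost-to-go Hessians from the preceding iteration (Deng & Ohtsuka, 2019; Farshidian, Jelavić, Satapathy, Giftthaler, & Buchli, 2017). The method of Deng and Ohtsuka needs only one parallel round of factorizations per iteration, followed by two vector sweeps. Its software implementation has an adjustable degree of parallelism (Deng & Ohtsuka, 2022). Theorem 2 of Deng and Ohtsuka (2019) shows that, for a fixed problem, the method converges superlinearly if both the iterate and the stored matrices start close enough to their exact values. It gives no order of convergence, and the estimates in its proof deteriorate as $N$ grows. To our knowledge, neither the order nor a horizon-independent rate has been established since.

In this paper, both questions are answered for the unmodified method, assuming Lipschitz Hessians and nonsingular Jacobians of the tail problems. If the horizon is divided into $M$ equal segments, the worst-case R-order is exactly the root $\nu_M>1$ of $t^M=t^{M-1}+1$. The original method is the case $M=N$. When the assumptions hold uniformly in $N$, we obtain a horizon-independent radius of convergence and a horizon-independent *superlinear* error bound. For $M=N$, we also obtain matching upper and lower bounds on the number of iterations. Finally, for a fixed problem, almost every choice of the initial matrices is shown to be sufficient. All results are local and concern full steps.

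Some ingredients are classical. The polynomial above is familiar from secant methods, and our example uses a positivity argument like that for monotone Newton iterations (Ortega & Rheinboldt, 1970). The use of exponential decay along the horizon to obtain uniform estimates follows Na and Anitescu (2020) and Na et al. (2022). The main new step is a recursion showing that the defect caused by the stored matrices travels backward by one segment per iteration and is damped on the way.

Section 2 states the problem, and Section 3 recalls the method. The convergence theorem is proved in Section 4, and its sharpness is shown in Section 5. Section 6 concludes the paper.

## 2. Problem formulation

### 2.1. Nonlinear model predictive control

Following Deng and Ohtsuka (2019), we consider the problem obtained by reverse-time discretization:

$$
\min\ \sum_{i=1}^N L_i(u_i,x_i)\quad\text{s.t.}\quad x_0=\bar x_0,\quad x_{i-1}+\mathscr F_i(u_i,x_i)=0,\quad \mathscr C_i(u_i,x_i)=0,\quad 1\le i\le N. \tag{1}
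$$

Here $x_i\in\mathbb R^{n_x}$, all functions are twice continuously differentiable, and $L_N$ includes the terminal cost. Inequality constraints are assumed to have been replaced by barrier terms or by equalities with slack variables.

Let $\mathcal V_i=(\lambda_i,\mu_i,u_i,x_i)\in\mathbb R^n$ and $\mathcal H_i(\mathcal V_i)=L_i+\lambda_i^T\mathscr F_i+\mu_i^T\mathscr C_i$. Let $E$ and $F$ consist of the first and the last $n_x$ columns of $I_n$, so that $\lambda_i=E^T\mathcal V_i$ and $x_i=F^T\mathcal V_i$. With $\lambda_{N+1}=0$, the Euler–Lagrange equations are

$$
\mathcal U_i(\mathcal V):=\nabla\mathcal H_i(\mathcal V_i)+Ex_{i-1}+F\lambda_{i+1}=0,\qquad 1\le i\le N. \tag{2}
$$

We fix a solution $\mathcal V^*$ of (2).

### 2.2. Notations

The Jacobian $\mathcal J$ of $\mathcal U$ is block tridiagonal. Its diagonal blocks are $J_i=\nabla^2\mathcal H_i$, its subdiagonal blocks are $EF^T$, and its superdiagonal blocks are $FE^T$. The principal submatrix $\mathcal J_{i:N}$ for stages $i,\dots,N$ is called a *tail Jacobian*. Superscripts $k$ and $*$ indicate values at the $k$th iteration and at the solution.

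We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|z\|_\infty=\max_i\|z_i\|$. The error is

$$
r_k:=\|\mathcal V^k-\mathcal V^*\|_\infty .
$$

We say that the R-order is at least $\nu>1$ if $r_k\le\exp(-c\nu^k)$ for some $c>0$ and all large $k$. It is exactly $\nu$ if a lower bound of the same form also holds.

## 3. Parallel backward correction method

### 3.1. Motivation

With a pair $J\in\mathbb R^{n\times n}$, $\Gamma\in\mathbb R^{n_x\times n_x}$, associate the matrices

$$
H=(J-F\Gamma F^T)^{-1},\qquad \Lambda=E^THE,\qquad A=-F^THE. \tag{3}
$$

Block elimination of the Newton system applies (3) to $(J_i,\Lambda_{i+1})$ for $i=N,\dots,1$, starting from $\Lambda_{N+1}=0$. At $\mathcal V^*$, this recursion defines $H_i^*$, $\Lambda_i^*$, and the closed-loop matrices $A_i^*$. They exist if and only if all tail Jacobians are nonsingular.

The parallel method takes $\Lambda_{i+1}$ from the preceding iteration. Consequently, stage 1 receives the Hessian of stage $N$ with a delay of $N-1$ iterations. This delay determines the order of convergence, while the damping of old information by the closed loop determines the horizon-independent rate.

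### 3.2. Algorithm

Let $N=M\ell$, and divide the horizon into the segments $S_m=\{(m-1)\ell+1,\dots,m\ell\}$, $1\le m\le M$. Matrices are stored at the indices $\mathcal I=\{m\ell+1:1\le m<M\}$.

**Algorithm 1** ($k$th iteration)

**Input:** $\mathcal V^k$, $\{\Gamma_i^k\}_{i\in\mathcal I}$, and $\Gamma_{N+1}^k=0$.

1. For all segments in parallel, and for decreasing $i$ within each segment, compute $H_i^k$ and $\Lambda_i^k$ by applying (3) to $(J_i^k,\Gamma_{i+1}^k)$. If $i\notin\mathcal I$, set $\Gamma_i^k=\Lambda_i^k$.
2. With $w=\mathcal U(\mathcal V^k)$, $Y_N=w_N$, and $z_0=0$, perform the backward and forward sweeps
$$
Y_i=w_i-FE^TH_{i+1}^kY_{i+1},\qquad z_i=H_i^k(Y_i-EF^Tz_{i-1}). \tag{4}
$$
3. Set $\mathcal V^{k+1}=\mathcal V^k-z$, and set $\Gamma_i^{k+1}=\Lambda_i^k$ for $i\in\mathcal I$.

For $M=N$, these are the iterates of Algorithm 2 of Deng and Ohtsuka (2019), with $\Gamma_i^k=\Lambda_i^{k-1}$; see their equations (15), (C.1), and (C.2). For $M=1$, the algorithm is Newton's method. Intermediate values of $M$ follow the idea of an adjustable degree of parallelism in Deng and Ohtsuka (2022).

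Define the *defects* $D_i^k:=\Lambda_i^k-\Gamma_i^k$, with $D_{N+1}^k:=0$. They vanish for $i\notin\mathcal I$.

**Lemma 1.** *If the inverses in Step 1 exist, then for every $w$ the sweeps (4) give the unique solution of*

$$
(\mathcal J(\mathcal V^k)+\mathcal D^k)z=w,\qquad \mathcal D^k:=\operatorname{diag}(FD_2^kF^T,\dots,FD_{N+1}^kF^T).
$$

**Proof.** See Appendix A.

## 4. Convergence

### 4.1. Assumptions

A parameter $\tau\in(0,1]$ allows us to treat two settings together. For a growing horizon with a fixed step size, take $\tau=1$. For mesh refinement, $\tau$ is the step size. Put

$$
[H]_\tau:=\max\{\tau\|H\|,\ \|HE\|,\ \|HF\|,\ \tau^{-1}\|F^THF\|\}.
$$

**Assumption 1.** The matrices $H_i^*$ exist, and there are $\beta,\kappa\ge1$ and $\gamma>0$ such that

$$
[H_i^*]_\tau\le\beta,\qquad \|A_j^*\cdots A_i^*\|\le\kappa \mathrm e^{-\gamma\tau(j-i+1)}\qquad(1\le i\le j\le N).
$$

**Assumption 2.** There are $\omega\ge1$ and $R>0$ such that $\|J_i(v)-J_i^*\|\le\tau\omega\|v-\mathcal V_i^*\|$ for all $i$ whenever $\|v-\mathcal V_i^*\|\le R$.

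**Proposition 1.**

*(a) If $\|\mathcal J_{i:N}(\mathcal V^*)^{-1}\|\le\beta$ for all $i$, where $\beta\ge1$, then Assumption 1 holds with $\tau=1$, $\kappa=\sqrt{1+\beta^2}$, and $\gamma=\frac12\ln(1+\beta^{-2})$.*

*(b) Consider the backward Euler method with step size $\tau=T/N$, running cost and constraints scaled by $\tau$, and a quadratic terminal cost $\varphi$. Thus $J_i=\tau W_i-EF^T-FE^T$, with $F\varphi_{xx}F^T$ added for $i=N$. Suppose that the $\Lambda_i^*$ exist, and that $\Lambda_i^*$, $\varphi_{xx}$, $W_i^*$, and the inverse of the $(\mu,u)$ block of $W_i^*$ have norms at most $B$. Then, for $\tau$ below a threshold depending only on $B$, Assumption 1 holds with constants depending only on $B$ and $T$.*

**Proof.** See Appendix B.

In case (b), Assumption 2 follows from a Lipschitz bound on the $W_i$.

**Remark 1.** For a fixed problem, nonsingular tail Jacobians and locally Lipschitz Hessians imply both assumptions. Deng and Ohtsuka (2019) word their hypotheses differently, but their proof also uses nonsingular tail Jacobians. It further uses a quadratic Taylor remainder, their (18), for which Assumption 2 is the usual sufficient condition.

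### 4.2. Rate of convergence

Except in Corollary 1, the initial matrices $\Gamma_i^0$ are taken to be symmetric, so that all $H_i^k$ are symmetric. In this subsection, Assumptions 1 and 2 are in force, and constants depend only on $\beta,\kappa,\gamma,\omega,R$. In particular, they do not depend on $N$, $M$, or $\tau$. Set

$$
\sigma:=\min\{1,\ell\tau\},\qquad \theta:=\mathrm e^{-2\gamma\sigma}.
$$

The argument has three parts. Lemma 2 shows that one stage of the recursion is a contraction in suitable norms. Lemma 3 bounds the sweeps uniformly. Theorem 1 combines them with a recursion for the defects.

For $1\le i\le N+1$, $x\in\mathbb R^{n_x}$, and $X\in\mathbb R^{n_x\times n_x}$, define

$$
|x|_i:=\max_{i-1\le j\le N}\mathrm e^{\gamma\tau(j-i+1)}\|A_j^*\cdots A_i^*x\|,\qquad |X|_i:=\max_{|x|_i,|y|_i\le1}|y^TXx|,
$$

where an empty product is the identity. Assumption 1 gives

$$
\|x\|\le|x|_i\le\kappa\|x\|,\qquad |X|_i\le\|X\|\le\kappa^2|X|_i,\qquad |A_i^*x|_{i+1}\le \mathrm e^{-\gamma\tau}|x|_i. \tag{5}
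$$

A pair of symmetric matrices $(J,\Gamma)$ is called *$\eta$-close at stage $i$* if $\|J-J_i^*\|\le\tau\eta$ and $\|\Gamma-\Lambda_{i+1}^*\|\le\eta$. Let

$$
\chi:=4\kappa\beta^2\mathrm e^\gamma,\qquad \bar\eta:=\min\{1/(4\beta),\ \gamma/(2\chi)\}.
$$

**Lemma 2.** *Let $(J,\Gamma)$ and $(J',\Gamma')$ be $\eta$-close and $\eta'$-close at stage $i$, with $\eta,\eta'\le\bar\eta$. Then the matrices (3) exist for both pairs, and*

$$
[H]_\tau\le2\beta,\qquad |Ax|_{i+1}\le \mathrm e^{-\tau(\gamma-\chi\eta)}|x|_i,
$$

$$
|\Lambda-\Lambda'|_i\le4\beta^2\|J-J'\|+\mathrm e^{-\tau(2\gamma-\chi\eta-\chi\eta')}|\Gamma-\Gamma'|_{i+1}. \tag{6}
$$

**Proof.** See Appendix C.

**Lemma 3.** *Suppose that all pairs $(J_i^k,\Gamma_{i+1}^k)$ are $\bar\eta$-close. Let $w_i=v_i+Fq_i$, where $q_i=0$ unless $\ell$ divides $i$. Then the output of (4) satisfies*

$$
\|z\|_\infty\le C_0\left(\tau^{-1}\|v\|_\infty+\sigma^{-1}\|q\|_\infty\right)
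$$

*for a constant $C_0$.*

**Proof.** See Appendix D.

**Theorem 1.** *Under Assumptions 1 and 2, there are $C\ge1$ and $0<\delta_0\le1/(2C)$, depending only on $\beta,\kappa,\gamma,\omega,R$, with the following property. If $0<\delta\le\delta_0$ and*

$$
r_0\le\delta,\qquad \|\Gamma_i^0-\Lambda_i^*\|\le\delta,\qquad \|D_i^0\|\le\sigma\delta\qquad(i\in\mathcal I), \tag{7}
$$

*then all iterations of Algorithm 1 are well defined, and*

$$
r_{k+1}\le C\delta\,\theta^k\,r_k\qquad(k\ge0), \tag{8}
$$

$$
r_{k+1}\le C\,\theta^{M-1}\,r_{k-M+1}\,r_k\qquad(k\ge M-1). \tag{9}
$$

*Consequently, with $\nu_M>1$ the root of $t^M=t^{M-1}+1$,*

$$
r_k\le\delta\,(C\delta)^k\,\theta^{k(k-1)/2},\qquad Cr_k\le(C\delta)^{\nu_M^k}\qquad(k\ge0). \tag{10}
$$

**Proof.** Put $g=1-\mathrm e^{-\gamma}$ and $K=4\beta^2\omega/g$. By concavity, $1-\mathrm e^{-\gamma s}\ge gs$ for $s\in[0,1]$. We require $\delta_0\le R$ and $\kappa^2K\delta_0\le\bar\eta$, and we reduce $\delta_0$ further below.

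*Step 1: the matrices remain close.* We claim that, as long as $r_0,\dots,r_k\le\delta$, iteration $k$ is well defined and

$$
|\Gamma_i^k-\Lambda_i^*|_i\le K\delta,\qquad |\Lambda_i^k-\Lambda_i^*|_i\le K\delta. \tag{11}
$$

Use induction on $k$ and backward induction on $i$. If the first bound holds at $i+1$, then $(J_i^k,\Gamma_{i+1}^k)$ is $\kappa^2K\delta$-close. Comparing it with $(J_i^*,\Lambda_{i+1}^*)$ in (6) gives

$$
|\Lambda_i^k-\Lambda_i^*|_i\le4\beta^2\tau\omega\delta+\mathrm e^{-\gamma\tau}K\delta\le g\tau K\delta+(1-g\tau)K\delta=K\delta.
$$

Each $\Gamma_i^k$ is an initial matrix, the terminal zero matrix, or a previously computed $\Lambda_i$. This proves the claim. Only the first two conditions in (7) were used, so they ensure that $D^0$ is defined.

All pairs at iteration $k$ are therefore $\eta_k$-close, where

$$
\eta_k:=\max\Big\{\omega r_k,\ \max_i\|\Gamma_i^k-\Lambda_i^*\|\Big\}\le\kappa^2K\delta.
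$$

Next, consider two backward recursions through a segment starting at $i$. Suppose their pairs are $\eta$-close and $\eta'$-close, with $\eta,\eta'\le\bar\eta$, and that $\|J_j-J_j'\|\le\tau\omega s$ throughout. We have

$$
\tau\sum_{j=0}^{\ell-1}\mathrm e^{-\gamma\tau j}\le\min\{\ell\tau,1/g\}\le\sigma/g .
$$

Since also $\ell\tau\ge\sigma$, repeated use of (6) yields

$$
|\Lambda_i-\Lambda_i'|_i\le K\sigma s+\mathrm e^{-\sigma(2\gamma-\chi\eta-\chi\eta')}|\Gamma_{i+\ell}-\Gamma_{i+\ell}'|_{i+\ell}. \tag{12}
$$

At interior stages of the segment, the same bound holds with the exponential factor replaced by 1.

*Step 2: transport of the defects.* Let $d_{k,m}=|D_{m\ell+1}^k|_{m\ell+1}/\sigma$ for $1\le m\le M$, and let $d_k=\max_m d_{k,m}$. Then $d_{k,M}=0$ and $d_0\le\delta$. For $k\ge1$ and $i\in\mathcal I$, the storage rule gives

$$
D_i^k=\Lambda_i^k-\Lambda_i^{k-1},\qquad \Gamma_{i+\ell}^k-\Gamma_{i+\ell}^{k-1}=D_{i+\ell}^{k-1}.
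$$

Applying (12) to iterations $k$ and $k-1$, we obtain for $m<M$

$$
d_{k,m}\le K(r_k+r_{k-1})+\theta_kd_{k-1,m+1},\qquad \theta_k:=\theta\,\mathrm e^{\chi\sigma(\eta_k+\eta_{k-1})}\le1. \tag{13}
$$

*Step 3: contraction.* By Lemma 1 and $\mathcal U(\mathcal V^*)=0$,

$$
(\mathcal J(\mathcal V^k)+\mathcal D^k)(\mathcal V^{k+1}-\mathcal V^*)=(v_i+Fq_i)_{i=1}^N, \tag{14}
$$

where

$$
v_i=J_i^k(\mathcal V_i^k-\mathcal V_i^*)-\nabla\mathcal H_i(\mathcal V_i^k)+\nabla\mathcal H_i(\mathcal V_i^*),\qquad q_i=D_{i+1}^k(x_i^k-x_i^*).
$$

Assumption 2 gives $\|v_i\|\le\frac32\tau\omega r_k^2$, and (5) gives $\|q_i\|\le\kappa^2\sigma d_kr_k$. Hence, by Lemma 3,

$$
r_{k+1}\le C_1(r_k+d_k)r_k \tag{15}
$$

for a constant $C_1$.

If $r_j\le2^{-j}\delta$ for all $j\le k$, then (13) implies $d_k\le(1+4K)\delta$. Choose $\delta_0$ so that $C_1(2+4K)\delta_0\le\frac12\mathrm e^{-2\gamma}$. By induction, all iterations are well defined and

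$$
r_{k+1}\le\tfrac12\theta r_k\qquad(k\ge0). \tag{16}
$$

*Step 4: the perturbations are summable.* Let $\zeta_k$ be the maximum of $|\Gamma_i^k-\Lambda_i^*|_i$ over $i\in\mathcal I\cup\{N+1\}$. Comparing iteration $k$ with the exact recursion in (12) gives

$$
\zeta_{k+1}\le K\sigma r_k+\mathrm e^{-\gamma\sigma}\zeta_k,\qquad \eta_k\le\kappa^2(\zeta_k+Kr_k).
$$

Since $\sum_kr_k\le2\delta$, we have $g\sigma\sum_k\zeta_k\le(1+2K)\delta$. Together with the preceding steps, this shows that for a constant $C_2$,

$$
\|D_i^k\|\le C_2\sigma\delta,\qquad \eta_k\le C_2\delta,\qquad \sigma\sum_{k\ge0}\eta_k\le C_2\delta. \tag{17}
$$

Require $2\chi C_2\delta_0\le\ln2$. Then every product of $j$ consecutive factors $\theta_k$ is at most $2\theta^j$.

*Step 5: the rates.* Let $p=\min\{k,M-1\}$. Iterate (13) until the iteration index reaches $0$ or the segment index reaches $M$. This gives

$$
d_k\le2K\sum_{j=0}^{p-1}\theta^j(r_{k-j}+r_{k-j-1})+
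\begin{cases}2\theta^k\delta,&k\le M-2,\\0,&k\ge M-1.\end{cases}
$$

By (16), the $j$th summand is at most $2\theta^{p-1}2^{-(p-1-j)}r_{k-p}$, and $r_k\le\theta^pr_{k-p}$. Since $\theta^{-1}\le \mathrm e^{2\gamma}$, inequality (15) now gives (8) for $k\le M-2$ and (9) for $k\ge M-1$. In the latter range, (8) follows from (9) and $r_{k-M+1}\le\theta^{k-M+1}\delta$. We may take $C\ge1$ and reduce $\delta_0$ so that $C\delta_0\le1/2$.

Multiplying the inequalities (8) proves the first bound in (10). For the second, write $\nu=\nu_M$. The function $t^{M-1}(t-1)$ increases on $[1,\infty)$ and is at most 1 at $t=1+1/M$. Hence

$$
\nu^{M-1}=1/(\nu-1)\le M. \tag{18}
$$

By convexity, $\nu^k\le k+1$ for $0\le k\le M-1$. For these $k$, we therefore have $Cr_k\le(C\delta)^{k+1}\le(C\delta)^{\nu^k}$. The remaining $k$ follow by induction from (9) and $\nu^{k+1}=\nu^k+\nu^{k-M+1}$. ∎

**Remark 2.** Deng and Ohtsuka (2019) measure the initial matrices by $h_i^0=\Gamma_i^0-\Lambda_{i(bc)}^0$, where $\Lambda_{i(bc)}^0$ is computed by the exact recursion at $\mathcal V^0$. Suppose that $r_0\le\delta'$ and $\|h_i^0\|\le\sigma\delta'$, with $\delta'$ small. Then (11) for $M=1$, together with (12) for $s=0$, gives (7) with $\delta=(\kappa^2K+1)\delta'$. Thus, for $\tau=1$, both balls in their theorem can be chosen independently of $N$, with the iterate measured in $\|\cdot\|_\infty$. A warm start from a converged problem that differs only in $\bar x_0$ has $D^0=0$.

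For a fixed problem, the initial matrices need not be accurate. Call $\Gamma^0$, symmetric or not, *admissible* if the first $M-1$ iterations from $(\mathcal V^*,\Gamma^0)$ are well defined.

**Corollary 1.** *Fix a problem with nonsingular tail Jacobians at $\mathcal V^*$ and locally Lipschitz Hessians. The admissible $\Gamma^0$ form an open set of full measure containing $\Lambda^*$. For each admissible $\Gamma^0$, Algorithm 1 converges Q-superlinearly, with R-order at least $\nu_M$, from every start sufficiently close to $(\mathcal V^*,\Gamma^0)$.*

**Proof.** With $\mathcal V^0=\mathcal V^*$, the determinants of the matrices to be inverted are rational functions of $\Gamma^0$ that do not vanish at $\Lambda^*$. This proves the first claim.

After $j$ iterations, the last $j$ stored matrices are obtained from the Hessians alone and are symmetric. If $\mathcal V^0=\mathcal V^*$, the iterate never moves, so $\Gamma^{M-1}=\Lambda^*$ and $D^{M-1}=0$. By continuity, (7) holds at iteration $M-1$ for all nearby starts. Proposition 1(a) and Theorem 1 then apply. ∎

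## 5. Worst-case example

### 5.1. A scalar problem

Fix $\gamma>0$, let $\sigma=\ell\tau\le1$, and put $a=\mathrm e^{\gamma\tau}$. Consider

$$
\min\ \sum_{i=1}^N\tau\left(\tfrac12u_i^2+\tfrac16x_i^3\right)\quad\text{s.t.}\quad x_0=0,\quad x_{i-1}+\tau u_i-ax_i=0. \tag{19}
$$

The origin is a strict local minimizer, with $\mathcal V^*=0$. Start from

$$
x_i^0=\hat\delta:=\min\{1,2\gamma\}\delta,\qquad u_i^0=\lambda_i^0=0\qquad(1\le i\le N),
$$

and compute $\Gamma^0$ by the exact recursion at $\mathcal V^0$. The first iteration is then a Newton step, so the slow rates below are not caused by poor initial matrices.

**Theorem 2.** *Problem (19) satisfies Assumptions 1 and 2 with $\beta=3$, $\kappa=\omega=1$, and any $R$, and the above start satisfies (7). There are $c,\delta_1>0$, depending only on $\gamma$, such that the following hold for $0<\delta\le\delta_1$.*

*(a) For $0\le k\le M-2\lceil1/\sigma\rceil$,*

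$$
r_k\ge c\delta\,(c\delta)^k\,\theta^{k(k-1)/2}.
$$

*(b) We have $r_k\ge x_\ell^k>0$ for all $k$, and*

$$
x_\ell^{k+1}\ge
\begin{cases}
c\sigma\tau\,\delta\,\theta^k\,x_\ell^k,&0\le k\le M-1,\\[2pt]
c\sigma\tau\,\theta^{2M}\,x_\ell^{k-M+1}\,x_\ell^k,&k\ge M-1.
\end{cases}
$$

*In particular, the R-order is exactly $\nu_M$.*

**Proof.** See Appendix E.

Part (a) matches the first bound in (10), including the constant $\theta$. Part (b) shows that the worst-case order is determined by the number of segments and not by their length. Table 1 lists some values.

**Table 1.** Worst-case R-order with $M$ segments.

| $M$ | 1 | 2 | 4 | 8 | 16 | 24 | 48 | 96 |
|---|---|---|---|---|---|---|---|---|
| $\nu_M$ | 2 | 1.618 | 1.380 | 1.232 | 1.140 | 1.104 | 1.061 | 1.036 |

**Remark 3.** Under mesh refinement with uniform constants, (8) gives a contraction factor of at most $C\delta$ on every mesh. This cannot be improved to a mesh-independent superlinear rate. Indeed, let $M=N$, and fix $T=N\tau\ge8$. Then $2\lceil1/\tau\rceil\le N/2$, and Theorem 2(a) gives

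$$
r_k\ge c\delta\,(c\delta\,\mathrm e^{-\gamma T/2})^k\qquad(k\le N/2).
$$

In contrast, (9) with $M=1$ recovers the familiar mesh-independent quadratic convergence of Newton's method (cf. Allgower, Böhmer, Potra, & Rheinboldt, 1986).

### 5.2. Number of iterations

Let $\tau=1$ and $M=N\ge2$. Fix $\beta\ge3$, $\kappa,\omega\ge1$, $\gamma,R>0$, and $0<\delta\le\min\{\delta_0,\delta_1\}$. Define $k^*(N,\epsilon)$ as the largest number of iterations needed to reach $r_k\le\epsilon$, over all problems satisfying Assumptions 1 and 2 with these constants and all starts satisfying (7).

**Corollary 2.** *There are $c_1,c_2,\epsilon_0>0$, independent of $N$, such that for all $0<\epsilon\le\epsilon_0$,*

$$
c_1\Psi\le k^*(N,\epsilon)\le c_2\Psi,\qquad \Psi:=\min\left\{\sqrt{\ln\frac1\epsilon},\ \frac N{\ln N}\ln\ln\frac1\epsilon\right\}.
$$

**Proof.** Write $Q=\ln(1/\epsilon)$ and $\nu=\nu_N$. Since $\nu^N=\nu/(\nu-1)\ge1/\ln\nu$, the number $y=N\ln\nu$ satisfies $\mathrm e^{2y}\ge y\mathrm e^y\ge N$. Combining this with (18) gives

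$$
\frac{\ln N}{2N}\le\ln\nu\le\frac{2\ln N}N.
$$

By (10), $r_k\le\min\{\mathrm e^{-\gamma k(k-1)},2^{-\nu^k}\}$, which proves the upper bound.

For the lower bound, use (19) and put $\alpha_k=-\ln x_1^k$. Theorem 2(b) provides $B\ge1$, independent of $N$, such that

$$
\alpha_k\le B(k+1)^2\quad(k\le N),\qquad \alpha_{k+1}\le\alpha_k+\alpha_{k-N+1}+BN\quad(k\ge N-1).
$$

By induction, $\alpha_k+BN\le2BN^2\nu^k$ for all $k$.

Now suppose that $r_k\le\epsilon$, so that $Q\le\alpha_k$. If $k\le N$, then $k+1\ge\sqrt{Q/B}$. If $k>N$, then

$$
\ln Q\le\ln(2BN^2)+\frac{2k\ln N}N\le B'\,\frac{k\ln N}N
$$

for a constant $B'$. Additive constants can be absorbed because $\Psi\to\infty$ uniformly in $N$ as $\epsilon\to0$. ∎

## 6. Conclusion

For problems with Lipschitz Hessians and nonsingular tail Jacobians, the parallel backward correction method has worst-case R-order $\nu_M$. Although $\nu_M\to1$ as the number of segments grows, closed-loop damping preserves a horizon-independent superlinear rate when the step size is fixed and the assumptions hold uniformly. In that setting, the fully parallel method reaches accuracy $\epsilon$ from a nearby start in $O(\sqrt{\ln(1/\epsilon)})$ iterations, and no better horizon-independent bound is possible. Globalization and estimates that are uniform in a barrier parameter are not addressed here and are left for further study.

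## Appendix A. Proof of Lemma 1

Omit the superscript $k$. The forward sweep gives

$$
(J_i-F\Gamma_{i+1}F^T)z_i+EF^Tz_{i-1}=Y_i,\qquad E^TH_{i+1}Y_{i+1}=E^Tz_{i+1}+\Lambda_{i+1}F^Tz_i.
$$

Substituting both into the backward sweep yields

$$
EF^Tz_{i-1}+(J_i+FD_{i+1}F^T)z_i+FE^Tz_{i+1}=w_i,
$$

where $z_0=z_{N+1}=0$. The square system is thus solvable for every $w$, so its solution is unique. ∎

## Appendix B. Proof of Proposition 1

(a) By block elimination, $H_i^*$ is the leading block of $\mathcal J_{i:N}(\mathcal V^*)^{-1}$. Hence $[H_i^*]_1\le\beta$.

The decay follows from an argument of Datko (1972). Fix $x$, and put $\xi_j=A_j^*\cdots A_i^*x$ and $s_j=\sum_{t=j}^N\|\xi_t\|^2$ for $j\ge i-1$. By (4), the solution of

$$
\mathcal J_{j+1:N}(\mathcal V^*)z=(-E\xi_j,0,\dots,0)
$$

has state components $\xi_{j+1},\dots,\xi_N$. Therefore $s_{j+1}\le\beta^2\|\xi_j\|^2$. It follows that $s_j\ge(1+\beta^{-2})s_{j+1}$ and $s_{i-1}\le(1+\beta^2)\|x\|^2$. Consequently,

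$$
\|\xi_j\|^2\le s_j\le(1+\beta^2)(1+\beta^{-2})^{-(j-i+1)}\|x\|^2.
$$

(b) Group the variables as $(\lambda,x)$ and $(\mu,u)$, and partition $W_i^*$ accordingly. Then

$$
(H_i^*)^{-1}=\begin{bmatrix}P+\tau W_{11}&\tau W_{12}\\ \tau W_{21}&\tau W_{22}\end{bmatrix},\qquad
P=\begin{bmatrix}0&-I\\-I&\Pi\end{bmatrix},\qquad
P^{-1}=\begin{bmatrix}-\Pi&-I\\-I&0\end{bmatrix}.
$$

Here $\Pi=-\Lambda_{i+1}^*$ for $i<N$, and $\Pi=\varphi_{xx}$ for $i=N$.

The Schur complement of $\tau W_{22}$ is $P+O(\tau)$. For small $\tau$, the leading block of $H_i^*$ is therefore $P^{-1}+O(\tau)$, the off-diagonal blocks are $O(1)$, and the trailing block is $O(1/\tau)$. All these bounds depend only on $B$.

Hence $[H_i^*]_\tau$ is bounded, and $\|A_i^*\|\le1+B'\tau$ for some $B'$ depending only on $B$. We may take $\gamma=1$ and $\kappa=\mathrm e^{(B'+1)T}$. ∎

## Appendix C. Proof of Lemma 2

Let

$$
Z=H_i^*(J-J_i^*)-H_i^*F(\Gamma-\Lambda_{i+1}^*)F^T,
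$$

so that $J-F\Gamma F^T=(H_i^*)^{-1}(I+Z)$. Assumption 1 and the symmetry of $H_i^*$ give

$$
\|Z\|\le2\beta\eta\le\tfrac12,\qquad \|F^TZ\|\le2\beta\tau\eta.
$$

Thus $H=(I+Z)^{-1}H_i^*$ exists, and $\tau\|H\|$, $\|HE\|$, and $\|HF\|$ are at most $2\beta$. Since $H-H_i^*=-ZH$, both $\|F^T(H-H_i^*)F\|$ and $\|A-A_i^*\|$ are at most $4\beta^2\tau\eta\le\beta\tau$. This proves $[H]_\tau\le2\beta$. By (5), it also gives

$$
|Ax|_{i+1}\le(\mathrm e^{-\gamma\tau}+4\kappa\beta^2\tau\eta)|x|_i\le \mathrm e^{-\tau(\gamma-\chi\eta)}|x|_i.
$$

Finally, the identity $H-H'=H(H'^{-1}-H^{-1})H'$ implies

$$
\Lambda-\Lambda'=(HE)^T(J'-J)H'E+A^T(\Gamma-\Gamma')A'. \tag{C.1}
$$

Applying the preceding bounds to both pairs gives (6). ∎

## Appendix D. Proof of Lemma 3

By homogeneity, assume $\|v_i\|\le\tau$ and $\|q_i\|\le\sigma$. Omit the superscript $k$. Lemma 2 and (5) give $[H_i]_\tau\le2\beta$ and

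$$
\|A_j\cdots A_i\|\le\kappa \mathrm e^{-\gamma\tau(j-i+1)/2}.
$$

Write $Y_i=v_i+Fy_i$ and $\xi_i=F^Tz_i$. The sweeps become

$$
y_i=q_i-E^TH_{i+1}v_{i+1}+A_{i+1}^Ty_{i+1},\qquad
\xi_i=A_i\xi_{i-1}+F^TH_iv_i+F^TH_iFy_i, \tag{D.1}
$$

with $y_N=q_N$ and $\xi_0=0$. Because the nonzero $q_i$ are at least $\ell$ stages apart,

$$
\|y\|_\infty\le\kappa\left(\frac\sigma{1-\mathrm e^{-\gamma\ell\tau/2}}+\frac{2\beta\tau}{1-\mathrm e^{-\gamma\tau/2}}\right)\le\frac{\kappa(1+2\beta)}{1-\mathrm e^{-\gamma/2}}.
$$

The forcing in the second recursion of (D.1) has norm at most $2\beta\tau(1+\|y\|_\infty)$. Hence

$$
\|\xi\|_\infty\le\frac{2\beta\kappa(1+\|y\|_\infty)}{1-\mathrm e^{-\gamma/2}}.
$$

Finally, $z_i=H_iv_i+H_iFy_i-H_iE\xi_{i-1}$ has norm at most $2\beta(1+\|y\|_\infty+\|\xi\|_\infty)$. ∎

## Appendix E. Proof of Theorem 2

*Verification of the assumptions.* Order the variables as $(\lambda,u,x)$, and put $s=\tau x_i-\Gamma_{i+1}$. Then

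$$
H_i=\begin{bmatrix}0&\tau&-a\\ \tau&\tau&0\\-a&0&s\end{bmatrix}^{-1}
=\frac1{a^2+\tau s}\begin{bmatrix}-s&s&-a\\ s&a^2/\tau&a\\-a&a&\tau\end{bmatrix}.
$$

In particular,

$$
\Lambda_i=\frac{-s}{a^2+\tau s},\qquad A_i=\frac a{a^2+\tau s},\qquad F^TH_iF=\frac{\tau A_i}a.
$$

At the solution, $s=0$, so $\Lambda_i^*=0$, $A_i^*=\mathrm e^{-\gamma\tau}$, and $[H_i^*]_\tau\le3$. Assumption 2 is immediate. The exact recursion at $\mathcal V^0$ gives

$$
0\le-\Gamma_i^0\le\frac{\tau\hat\delta}{a^2-1}\le\delta,\qquad D^0=0.
$$

Thus (7) holds, and Theorem 1 applies for small $\delta$.

By (17), we can choose $\delta_1$ so that $2\eta_k\le\min\{1/2,\gamma\}$ and $4\sigma\sum_k\eta_k\le\ln2$. Since $|s|\le2\eta_k$ at iteration $k$,

$$
A_i^k\ge \mathrm e^{-\gamma\tau-2\tau\eta_k}\ge \mathrm e^{-2\gamma\tau}. \tag{E.1}
$$

*Positivity of the sweeps.* Let $G^k$ be the matrix that maps $q\in\mathbb R^N$ to the state components of the output of (4) for $w_i=Fq_i$. The identities (D.1) hold for every $q$ and reduce to

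$$
y_i=q_i+A_{i+1}^ky_{i+1},\qquad \xi_i=A_i^k(\xi_{i-1}+\tau y_i/a).
$$

Together with (E.1), they give

$$
G_{ij}^k=\frac\tau a\sum_{t=1}^{\min\{i,j\}}(A_t^k\cdots A_i^k)(A_{t+1}^k\cdots A_j^k)\ge\tau\min\{i,j\}\,\mathrm e^{-2\gamma\tau(i+j)}. \tag{E.2}
$$

For $q\ge0$, componentwise, we also have $\xi_i\ge \mathrm e^{-2\gamma\tau}\xi_{i-1}\ge0$. Since $N\tau=M\sigma$, it follows that

$$
(G^kq)_N\ge\theta^M\|G^kq\|_\infty. \tag{E.3}
$$

*Monotonicity.* Equation (14) gives

$$
x_i^{k+1}=\sum_jG_{ij}^k\left(\tfrac\tau2x_j^k+D_{j+1}^k\right)x_j^k. \tag{E.4}
$$

By Lemma 3 and (17), after reducing $\delta_1$, we have $\|x^{k+1}\|_\infty\le\frac12\|x^k\|_\infty$. Put $\Delta^k=x^k-x^{k+1}$. In particular, $\Delta_i^0\ge\hat\delta/2$ for all $i$.

The only nonlinear term in $\mathcal U_i$ is $F\tau x_i^2/2$. Hence Lemma 1 implies

$$
\mathcal U_i(\mathcal V^{k+1})=F\phi_i^{k+1},\qquad
\phi_i^{k+1}=\tfrac\tau2(\Delta_i^k)^2+D_{i+1}^k\Delta_i^k,\qquad
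\Delta^{k+1}=G^{k+1}\phi^{k+1}. \tag{E.5}
$$

Moreover, (C.1) becomes

$$
\Lambda_i^{k+1}-\Lambda_i^k=A_i^{k+1}A_i^k\left(\tau\Delta_i^k+\Gamma_{i+1}^{k+1}-\Gamma_{i+1}^k\right). \tag{E.6}
$$

Suppose that $x^k>0$, $\Delta^k\ge0$, and $D^k\ge0$. Then (E.4) gives $x^{k+1}>0$, and (E.5) gives $\Delta^{k+1}\ge0$. Applying (E.6) along each segment gives $D^{k+1}\ge0$. These inequalities hold at $k=0$, so they hold for all $k$.

We also have

$$
\Delta_N^k\ge\tfrac12\theta^M\|x^k\|_\infty\qquad(k\ge0). \tag{E.7}
$$

For $k=0$, this follows from $\Delta_N^0\ge\hat\delta/2$. For $k\ge1$, use (E.3), (E.5), and $\|\Delta^k\|_\infty\ge\frac12\|x^k\|_\infty$.

*Lower bounds on the defects.* For $k\ge1$ and $m<M$, apply (E.6) and (E.1) along $S_{m+1}$ to obtain

$$
D_{m\ell+1}^k\ge\theta\,\mathrm e^{-2\sigma(\eta_k+\eta_{k-1})}\Big(D_{(m+1)\ell+1}^{k-1}+\tau\sum_{i\in S_{m+1}}\Delta_i^{k-1}\Big).
$$

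All terms are nonnegative, and $4\sigma\sum_k\eta_k\le\ln2$. Iterating therefore gives

$$
D_{m\ell+1}^k\ge\tfrac12\theta^j\tau\sum_{i\in S_{m+j}}\Delta_i^{k-j}\qquad(1\le j\le\min\{k,M-m\}). \tag{E.8}
$$

Taking $j=k$ yields

$$
D_{m\ell+1}^k\ge\tfrac14\sigma\hat\delta\,\theta^k\qquad(1\le k\le M-m). \tag{E.9}
$$

*Part (a).* Let $b=\lceil1/\sigma\rceil$, so that $1\le b\sigma\le2$, and assume $M\ge2b$. By (E.2), $G_{ij}^k\ge \mathrm e^{-16\gamma}$ whenever $b\ell<i,j\le2b\ell$. Put

$$
\underline x^k=\min\{x_{m\ell}^k:b<m\le2b\}.
$$

In (E.4), retain the quadratic terms with $b\ell<j\le2b\ell$ when $k=0$. When $k\ge1$, retain the $b$ defect terms in that range and use (E.9). In both cases,

$$
\underline x^{k+1}\ge\tfrac14\mathrm e^{-16\gamma}\hat\delta\,\theta^k\,\underline x^k\qquad(0\le k\le M-2b).
$$

Since $\underline x^0=\hat\delta$ and $r_k\ge\underline x^k$, part (a) follows.

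*Part (b).* Retaining only $j=\ell$ in (E.4) gives

$$
x_\ell^{k+1}\ge\sigma \mathrm e^{-4\gamma}\left(\tfrac\tau2x_\ell^k+D_{\ell+1}^k\right)x_\ell^k.
$$

The first term in parentheses proves the claims for $k=0$ and for $M=1$. For $1\le k\le M-1$, the first claim follows from (E.9) and $\sigma\ge\tau$. For $k\ge M-1\ge1$, use (E.8) with $m=1$ and $j=M-1$, followed by (E.7):

$$
D_{\ell+1}^k\ge\tfrac12\theta^{M-1}\tau\Delta_N^{k-M+1}\ge\tfrac14\tau\theta^{2M-1}x_\ell^{k-M+1}.
$$

This proves the second claim.

Finally, put $\alpha_k=-\ln(c\sigma\tau\theta^{2M}x_\ell^k)$. Then $\alpha_{k+1}\le\alpha_k+\alpha_{k-M+1}$ for $k\ge M-1$, so $\alpha_k\le B\nu_M^k$ for some $B$. Together with (10), this shows that the R-order is exactly $\nu_M$. ∎
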